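\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EK}{\mathbf{EK}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An elementary proof of low-rank approximability for\\
truncated Neumann series of generalized Sylvester\\
equations with stable coefficients}
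\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matrix equations $AX+XB^T+\Pi(X)=C$ in which $A$ and $B$ are stable, $C$ has low rank, and $\Pi$ is a short sum of two-sided multiplications. Jarlebring, Mele, Palitta and Ringh showed that the truncated Neumann series of such an equation has accurate low-rank approximations. Their proof combines an error theorem for sinc quadrature with an analysis of error propagation. We give a proof that needs neither: it expands the inverse Sylvester operator in a geometric series and keeps the terms of small total degree. The error rate is the same, the rank bound is at least as good, and the constant is explicit. For symmetric $A$ and $B$, among other cases, the constant can be made independent of their size and norms. We also shorten the proof of the same authors' description of the extended Krylov subspaces that arise when the coefficients have low-rank commutators.

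\medskip\noindent
\textbf{Mathematics Subject Classification} 15A24 $\cdot$ 65F10 $\cdot$ 65F45
\end{abstract}

\section{Introduction}

Given $A,B,N_i,M_i\in\RR^{n\times n}$ and $C_1,C_2\in\RR^{n\times r}$, put
\[
 \cL(X):=AX+XB^T,\qquad \Pi(X):=\sum_{i=1}^m N_iXM_i^T,\qquad C:=C_1C_2^T .
\]
The \emph{generalized Sylvester equation} is $\cL(X)+\Pi(X)=C$. When $\cL$ is invertible, its \emph{truncated Neumann series} is
\begin{equation}\label{eq:neumann}
 X^{(\ell)}:=\sum_{j=0}^{\ell}(-\cL^{-1}\Pi)^j\cL^{-1}(C).
\end{equation}
It tends to the solution as $\ell\to\infty$ if the spectral radius $\rho(\cL^{-1}\Pi)$ is less than one.

Suppose that $A$ and $B$ are \emph{stable}, i.e., their eigenvalues have negative real part. Under this assumption, Jarlebring, Mele, Palitta and Ringh \cite[Theorem~2.4]{JMPR} proved that for each positive integer $k$ some matrix $\bar X^{(\ell)}$ satisfies
\begin{equation}\label{eq:target}
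 \rank(\bar X^{(\ell)})\le\sum_{j=0}^{\ell}(2k+1)^{j+1}m^jr,
 \qquad
 \|X^{(\ell)}-\bar X^{(\ell)}\|\le\bar Ke^{-\pi\sqrt k},
\end{equation}
with $\bar K$ independent of $k$. This theorem is their justification for using projection methods, and our purpose is to prove it more simply.

The proof in \cite{JMPR} is the only one we know. It has two layers. First, $\cL^{-1}$ is written as an integral of matrix exponentials and replaced by a sinc quadrature with $2k+1$ nodes. The error estimate for this step rests on complex analysis and is quoted from Grasedyck \cite{Gra}. Second, the Neumann recursion is run with the inexact inverse, and the error is followed from one term to the next. Our proof removes both layers. We write $X^{(\ell)}$ \emph{exactly} as a series of low-rank matrices, so that the only error is a tail of this series. The ingredients are one algebraic identity, the geometric series, and the inequality $\sqrt{a+b}\le\sqrt a+\sqrt b$. No approximation theorem is quoted. As a by-product, $(2k+1)^{j+1}$ improves to $\binom{2k+j+1}{j+1}$, which for large $k$ is smaller by a factor of about $(j+1)!$.

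Several ingredients come from earlier work. The series for $\cL^{-1}$ is due to Smith \cite{Smi}, and its version with varying shifts is the ADI iteration; see the survey \cite{Sim26}. The closest argument to ours is that of Townsend and Wilber \cite[Sections~3.1 and~4.2]{TW}. They treat standard Sylvester equations whose right-hand sides have decaying singular values, and they truncate a double series of Smith terms along antidiagonals. Our truncation by total degree is a multi-index form of that idea. Closely related Laguerre expansions are used to compute low-rank Gramians of bilinear systems \cite{Xia,WSY}. Geometrically spaced nodes, which we need only for a refinement of the constant, are a classical source of root-exponential rates \cite{New}, and Opmeer \cite{Opm} obtained such rates for ADI by comparison with a quadrature. Approximability under other hypotheses is studied in \cite{BB} for low-rank $N_i$, and in \cite{KU} for positive definite operators. What we add is the observation that a single weighted sum controls the whole expansion of \eqref{eq:neumann}.

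Sections~\ref{sec:series} and~\ref{sec:main} contain the complete proof of \eqref{eq:target} and depend on nothing that follows them. Section~\ref{sec:constant} shows that dropping the quadrature does not force the constant to grow with $\|A\|$ and $\|B\|$. Section~\ref{sec:krylov} gives a short proof of the other principal result of \cite{JMPR}, on extended Krylov subspaces. Section~\ref{sec:conc} concludes.

Throughout, $\|\cdot\|$ stands for an arbitrary norm on $\RR^{n\times n}$ and for the operator norm it induces. The spectral norm is $\|\cdot\|_2$. We write $\Range(W)$ for the column space of $W$ and $(W_1,\dots,W_s)$ for a block row.

\section{Expansion and truncation of the Neumann series}

\subsection{Representation of the inverse as a geometric series}\label{sec:series}

For a shift $p>0$ let $\varphi_p(z):=(z+p)/(z-p)$, so that $|\varphi_p|<1$ on the open left half-plane. For stable $A$ and $B$ define
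\[
 \cS_p(Z):=-2p\,(A-pI)^{-1}Z(B-pI)^{-T},\qquad
 \cT_p(Z):=\varphi_p(A)\,Z\,\varphi_p(B)^T .
\]
Multiplying the identity
\[
 (A-pI)Z(B-pI)^T-(A+pI)Z(B+pI)^T=-2p\,\cL(Z)
\]
by $(A-pI)^{-1}$ on the left and by $(B-pI)^{-T}$ on the right gives
\begin{equation}\label{eq:cayley}
 \cS_p\cL=I-\cT_p .
\end{equation}
This yields Smith's series in the form that we need.

\begin{lemma}[Expansion of the inverse]\label{lem:series}
If $A$ and $B$ are stable, then $\cL$ is invertible, and there are linear operators $\cF_0,\cF_1,\dots$, depending only on $A$ and $B$, such that
\begin{equation}\label{eq:expansion}
 \cL^{-1}=\sum_{a=0}^\infty\cF_a,\qquad
 \rank\cF_a(Z)\le\rank Z,\qquad
 \gamma:=\sum_{a=0}^\infty e^{\pi\sqrt{a/2}}\,\|\cF_a\|<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Fix any $p>0$ and set $\cF_a:=\cT_p^a\cS_p$. This operator multiplies its argument by one matrix on each side, so it does not increase rank. The eigenvalues of $\cT_p$ are the products of an eigenvalue of $\varphi_p(A)$ and one of $\varphi_p(B)$, so $\rho(\cT_p)<1$. Hence $\|\cF_a\|$ decays geometrically and $\gamma<\infty$. By \eqref{eq:cayley}, the inverse of $\cL$ is $(I-\cT_p)^{-1}\cS_p=\sum_a\cF_a$.
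\end{proof}

\subsection{Approximation by low-rank matrices}\label{sec:main}

It remains to substitute this series into \eqref{eq:neumann} and discard the terms whose total degree exceeds $2k$.

\begin{thm}[Low-rank approximability]\label{thm:main}
Let $A$ and $B$ be stable, and fix any expansion \eqref{eq:expansion}. For all integers $\ell\ge0$ and $k\ge1$ there is a matrix $\bar X^{(\ell)}\in\RR^{n\times n}$ with
\begin{equation}\label{eq:rank}
 \rank(\bar X^{(\ell)})\le\sum_{j=0}^{\ell}\binom{2k+j+1}{j+1}m^jr
 \le\sum_{j=0}^{\ell}(2k+1)^{j+1}m^jr
\end{equation}
and
\begin{equation}\label{eq:error}
 \|X^{(\ell)}-\bar X^{(\ell)}\|\le\bar Ke^{-\pi\sqrt k},
 \qquad
 \bar K:=\|C\|\sum_{j=0}^{\ell}\gamma^{j+1}\|\Pi\|^j .
\end{equation}
\end{thm}

\begin{proof}
The series for $\cL^{-1}$ converges absolutely, so we may multiply out:
\[
 X^{(\ell)}=\sum_{j=0}^{\ell}\ \sum_{a_0,\dots,a_j\ge0}
 (-1)^j\,\cF_{a_j}\Pi\cdots\Pi\cF_{a_1}\Pi\cF_{a_0}(C).
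\]
Let $\bar X^{(\ell)}$ be the sum of the terms with $a_0+\dots+a_j\le2k$. For each $j$ there are $\binom{2k+j+1}{j+1}\le(2k+1)^{j+1}$ such terms. Each has rank at most $m^jr$, because $\Pi$ multiplies rank by at most $m$. This proves \eqref{eq:rank}.

Every discarded term has $\sqrt{a_0/2}+\dots+\sqrt{a_j/2}\ge\sqrt k$, so its norm is at most
\[
 e^{-\pi\sqrt k}\,\|C\|\,\|\Pi\|^j\prod_{i=0}^{j}e^{\pi\sqrt{a_i/2}}\,\|\cF_{a_i}\| .
\]
The sum of the last product over all $a_0,\dots,a_j\ge0$ is $\gamma^{j+1}$. This proves \eqref{eq:error}.
\end{proof}

The proof of \eqref{eq:target} is now complete. It allows nonnormal and nondiagonalizable coefficients, and it does not use $\rho(\cL^{-1}\Pi)<1$.

\begin{remark}\label{rmk:dependence}
The statement in \cite{JMPR} lists only $\cL$ and $\ell$ as parameters of $\bar K$. The data $C$ and $\Pi$ must be regarded as fixed there, since the constant constructed in \cite[(15)]{JMPR} contains $\|C\|$ and $\|\Pi\|$, as ours does.

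This dependence cannot be avoided. Let $n=2s$, let $D=\diag(1,\dots,s)$, and let $H$ be the positive definite $s\times s$ matrix with entries $1/(i+j)$. Take $m=r=1$,
\[
 A=B=-\begin{pmatrix}D&0\\0&D\end{pmatrix},\quad
 N_1=M_1=t\begin{pmatrix}0&0\\H^{-1/2}&0\end{pmatrix},\quad
 C_1=C_2=u\begin{pmatrix}\mathbf 1\\0\end{pmatrix},
\]
where $\mathbf 1\in\RR^s$ is the vector of ones. Then $(\cL^{-1}\Pi)^2=0$ and $X^{(1)}=-u^2\diag(H,t^2(2D)^{-1})$. Every matrix of rank less than $s$ is at spectral distance at least $u^2t^2/(2s)$ from $X^{(1)}$. If $s>(2k+1)+(2k+1)^2$, the constant in \eqref{eq:target} must therefore grow with both $t$ and $u$.
\end{remark}

\subsection{Size of the constant}\label{sec:constant}

For fixed $n$ the rank bound eventually exceeds $n$, so the value of \eqref{eq:target} lies in the control of $\bar K$. In Theorem~\ref{thm:main} the operator $\cL$ enters only through $\gamma$. With one shift, $\gamma$ is controlled by $\|\cS_p\|$ and the decay of $\|\cT_p^a\|$, without reference to $n$. This decay is slow, however, when the spectra are widely spread, as they are for discretized differential operators. Varying the shift removes the effect, and Theorem~\ref{thm:main} then applies unchanged.

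Choose $0<\delta\le\mu$ such that the half-strip
\[
 \Omega:=\{z\in\CC:\ \re z\le-\delta,\ |\im z|\le\mu\}
\]
contains the spectra of $A$ and $B$. We measure nonnormality by a number $\kappa$ such that
\begin{equation}\label{eq:kappa}
 \|f(A)\|_2,\ \|f(B)\|_2\le\kappa\sup_\Omega|f|
 \quad\text{for all rational $f$ bounded on $\Omega$.}
\end{equation}
For normal matrices one can take $\kappa=1$. If the fields of values of $A$ and $B$ lie in $\Omega$, one can take $\kappa=1+\sqrt2$ by \cite{CP}. For arbitrary stable matrices, Cauchy's formula gives a finite $\kappa$ whenever the spectra lie in the interior of $\Omega$.

\begin{proposition}\label{prop:uniform}
Assume \eqref{eq:kappa}, let $\|\cdot\|$ be the spectral or the Frobenius norm, and put $\nu:=\lceil3\mu/\delta\rceil$. Then there is an expansion \eqref{eq:expansion} with
\[
 \gamma\le c\,\kappa^2\,5^{\nu}/\delta ,
\]
where $c$ is an absolute constant.
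\end{proposition}

\begin{proof}
List the shifts $p_0,p_1,\dots$ in consecutive sweeps $t=0,1,\dots$. Sweep $t$ has $\nu+t$ entries: $\nu$ copies of $2\mu$, followed by $2\mu5^i$ for $1\le i\le t$. Set $\cF_a:=\cT_{p_0}\cdots\cT_{p_{a-1}}\cS_{p_a}$. Explicitly,
\[
 \cF_a(Z)=-f_a(A)Zf_a(B)^T,\qquad
 f_a(z):=\frac{\sqrt{2p_a}}{z-p_a}\prod_{b<a}\varphi_{p_b}(z),
\]
so $\cF_a$ does not increase rank.

Let $z=-x+\mathrm{i}y\in\Omega$. We claim that the product of $|\varphi_p(z)|^2$ over sweep $t$ is at most $1/5$ whenever $x\le5^{t+1}\mu$. All the factors are at most one. If $x\le\mu$, then
\[
 |\varphi_{2\mu}(z)|^2=1-\frac{8\mu x}{(x+2\mu)^2+y^2}\le1-\frac{4\delta}{5\mu},
\]
and the first $\nu$ factors contribute at most $e^{-12/5}<1/5$. Otherwise $h\le x\le5h$ for some $h=5^i\mu$ with $0\le i\le t$. The inequality $|\varphi_{2h}(z)|^2\le1/5$ is equivalent to $(x-3h)^2+y^2\le5h^2$, which holds because $|y|\le h$. This proves the claim.

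Let $i\ge0$ be the least integer with $x\le5^{i+1}\mu$, so that $5^i\le x/\delta$. If $a$ belongs to sweep $t$, the claim for sweeps $i,\dots,t-1$ gives $\prod_{b<a}|\varphi_{p_b}(z)|^2\le5^{i-t}$; for $t\le i$ this bound is trivial. Since $|z-p_a|^2\ge4p_ax$, we obtain
\[
 |f_a(z)|^2\le\frac{5^{i-t}}{2x}\le\frac{5^{-t}}{2\delta},
 \qquad\text{and hence}\qquad
 \|\cF_a\|\le\frac{\kappa^25^{-t}}{2\delta}.
\]
Put $s=\nu+t$. The $s$ indices of sweep $t$ satisfy $a<1+2+\dots+s\le(s+1)^2/2$. Therefore
\[
 \gamma\le\frac{\kappa^25^{\nu}}{2\delta}\sum_{s=1}^\infty s\,e^{\pi(s+1)/2}\,5^{-s},
\]
and the series converges because $e^{\pi/2}=4.81\ldots<5$.

Finally, \eqref{eq:cayley} telescopes to
\[
 \sum_{a<b}\cF_a\cL=I-\cT_{p_0}\cdots\cT_{p_{b-1}}=I-\cF_b\cS_{p_b}^{-1}.
\]
Letting $b\to\infty$ through the indices with $p_b=2\mu$ gives $\sum_a\cF_a=\cL^{-1}$.
\end{proof}

For example, if $A$ and $B$ are symmetric with eigenvalues at most $-\delta$, we may take $\mu=\delta$ and $\kappa=1$. Then $\gamma\le125c/\delta$, whatever the size and the norms of $A$ and $B$. We have not optimized the numerical constants, and we do not claim that they improve on those obtained by quadrature.

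\section{Krylov subspaces and low-rank commutators}\label{sec:krylov}

In this section $A$ and $B$ need only be nonsingular, and
\begin{equation}\label{eq:com}
 AN_i-N_iA=U_i\tilde U_i^T,\qquad BM_i-M_iB=Q_i\tilde Q_i^T,\qquad i=1,\dots,m.
\end{equation}
Put $U:=(U_1,\dots,U_m)$ and $Q:=(Q_1,\dots,Q_m)$. As in \cite{JMPR}, let
\[
 \EK_d(A,W):=\sum_{i=-d-1}^{d}A^i\Range(W),
\]
and let $\cG_j(N;W)$ be the span of the columns of all products $N_{i_1}\cdots N_{i_s}W$ with $0\le s\le j$. We set $\cG_{-1}(N;W):=\{0\}$.

For a subspace $\cV$ define $\cE\cV:=A^{-1}\cV+\cV+A\cV$. The extended Krylov method (\cite{Sim07}, \cite[Algorithm~1]{JMPR}) starts from two blocks $\bar C_1,\bar C_2$ and returns an approximation $LR^T$. Its first left basis spans $\Range((\bar C_1,A^{-1}\bar C_1))$, and each further iteration adjoins images of basis vectors under $A$ and $A^{-1}$. After at most $d$ iterations, therefore,
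\begin{equation}\label{eq:method}
 \Range(L)\subseteq\cE^d\Range(\bar C_1),
\end{equation}
and likewise for $R$, with $B$ and $\bar C_2$. We use nothing else about the method.

The next statement is \cite[Theorem~3.7]{JMPR}. The original proof goes through a formula for the commutator of $N_i$ with a power of $A$. We only need the first power and the inverse.

\begin{thm}\label{thm:space}
Let $A$ and $B$ be nonsingular and assume \eqref{eq:com}. Run the extended Krylov method $\ell+1$ times, each time for at most $d$ iterations. Let $L_0R_0^T$ be its output for $\cL(Y)=C$ with starting blocks $C_1,C_2$. For $0\le j<\ell$, let $L_{j+1}R_{j+1}^T$ be its output for $\cL(Y)=-\Pi(L_jR_j^T)$ with starting blocks $(N_1L_j,\dots,N_mL_j)$ and $(M_1R_j,\dots,M_mR_j)$. Then $\sum_{j=0}^\ell L_jR_j^T=LR^T$ with
\[
 \Range(L)\subseteq\EK_{(\ell+1)d}(A,\hat C_1),\qquad
 \Range(R)\subseteq\EK_{(\ell+1)d}(B,\hat C_2),
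\]
where $\hat C_1$ and $\hat C_2$ are any matrices such that
\begin{align*}
 \Range(\hat C_1)&=\cG_\ell(N;C_1)+\cG_{\ell-1}(N;U),\\
 \Range(\hat C_2)&=\cG_\ell(M;C_2)+\cG_{\ell-1}(M;Q).
\end{align*}
\end{thm}

\begin{proof}
Write $\cV\to\cW$ if $N_i\cV+\Range(U)\subseteq\cW$ for all $i$. By \eqref{eq:com},
\begin{equation}\label{eq:swap}
 N_iA=AN_i-U_i\tilde U_i^T,\qquad
 N_iA^{-1}=A^{-1}\bigl(N_i+U_i\tilde U_i^TA^{-1}\bigr),
\end{equation}
so $\cV\to\cW$ implies $\cE\cV\to\cE\cW$. The nested spaces $\cV_j:=\cG_j(N;C_1)+\cG_{j-1}(N;U)$ satisfy $\cV_j\to\cV_{j+1}$ by definition. Hence $N_i\cE^s\cV_j\subseteq\cE^s\cV_{j+1}$ for all $s\ge0$. Together with \eqref{eq:method}, this gives by induction on $j\le\ell$
\[
 \Range(L_j)\subseteq\cE^{(j+1)d}\cV_j\subseteq\EK_{(\ell+1)d}(A,\hat C_1).
\]
The same argument applies to the $R_j$. Take $L:=(L_0,\dots,L_\ell)$ and $R:=(R_0,\dots,R_\ell)$.
\end{proof}

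\begin{remark}\label{rmk:linear}
Suppose that $A$ and $B$ are stable, that \eqref{eq:com} holds, and that $\bar X^{(\ell)}$ is built from a single shift $p$ as in Lemma~\ref{lem:series}. Let $\cE_p\cV:=\cV+(A-pI)^{-1}\cV$. The second identity in \eqref{eq:swap} also holds for $A-pI$, so $N_i\cE_p^s\cV_j\subseteq\cE_p^s\cV_{j+1}$. Since $\varphi_p(A)=I+2p(A-pI)^{-1}$, the left factor of $\cF_a$ is a polynomial of degree $a+1$ in $(A-pI)^{-1}$. Every term kept in Theorem~\ref{thm:main} thus has its columns in $\cE_p^{2k+\ell+1}\cV_\ell$, and
\[
 \rank(\bar X^{(\ell)})\le(2k+\ell+2)\dim\cV_\ell .
\]
This bound is linear in $k$, whereas \eqref{eq:rank} has degree $\ell+1$.
\end{remark}

\section{Conclusions and outlook}\label{sec:conc}

For stable $A$ and $B$, the low-rank approximability theorem of \cite{JMPR} follows by multiplying out a geometric series and counting the terms of small total degree. The Sylvester operator enters the estimate through the single number $\gamma$, and under \eqref{eq:kappa} this number can be bounded in terms of $\delta$, $\mu$ and $\kappa$ alone.

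The proof of Theorem~\ref{thm:main} uses only the three properties in \eqref{eq:expansion}. It therefore applies to any leading operator whose inverse has such an expansion, and any choice of shifts that lowers $\gamma$ lowers $\bar K$. We have not examined whether the dependence of \eqref{eq:rank} on $\ell$ is optimal.

\end{document}
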